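\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathsf E}
\def\CC{\mathcal C}
\def\DD{\mathcal D}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cO{\mathcal O}
\def\RR{\mathbb R}
\def\LL{\mathbb L_X}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{Time-space smoothness of free-boundaries\\ with Lipschitz sections in finite-horizon\\ optimal stopping problems with smooth data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon optimal stopping problems for non-degenerate diffusions in $\RR^d$. We assume that, near the free-boundary, the data are smooth, the value is continuous, waiting is strictly costly and the time sections of the continuation set are uniformly Lipschitz. For $d=1$ the last condition holds whenever the optimal rule is of threshold type. Assuming nothing on how the boundary depends on time, we prove that it is a $C^\infty$ hypersurface of time-space, even where it moves with infinite speed or jumps. At such points the continuation set lies on the future side. Conversely, every compact smooth hypersurface with these properties, transversal to the initial and final time, is the free-boundary of such a problem with a suitable terminal payoff. In particular jumps do occur for smooth data.
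\end{abstract}
\textbf{MSC2020 Classification:} 60G40, 60J60, 35R35, 35B65, 35B25.
\vspace{8pt}

\noindent\textbf{Key words:} optimal stopping, parabolic obstacle problem, singular points, discontinuous free-boundaries, boundary layers.

\section{Introduction}
This work concerns the boundary between the continuation set $\CC=\{V>G\}$ and the stopping set $\DD=\{V=G\}$ of the problem
\begin{align}\label{V}
V(t,x)=\sup_{t\le\tau\le T}\EE_{t,x}\big[G(\tau,X_\tau)\big],
\end{align}
where $X$ is a diffusion with generator $\LL$ and $T<\infty$. In one dimension two facts can often be established by soft arguments. The first is that $\CC=\{x>b(t)\}$ for some function $b$. The second is that $H:=G_t+\LL G$ is strictly negative near the boundary. We ask what these two facts say about $b$ when the data are smooth.

Regularity of $b$ is needed, for instance, to characterise it by an integral equation (cf.~\cite{Pe05}, \cite{PS}). The starting point of our work is the paper by De Angelis \cite{DeA}. Under mild regularity of the data it proves that $b$ is continuous on intervals where it is monotone. The main hypothesis is $H<0$ if $b$ increases. If $b$ decreases the argument breaks down and the conditions $H_x>0$, $V_x\ge G_x$ are used instead. Continuity results in higher dimension were later given in \cite{Pe19} and \cite{CDP}, and sufficient conditions for Lipschitz continuity in \cite{DS}. It is shown in \cite{DL} that Lipschitz boundaries are $C^1$. In all these results the hypotheses prevent the boundary from jumping.

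In the theory of the parabolic obstacle problem one distinguishes regular and singular boundary points. Near regular points the boundary is smooth (cf.~\cite{KN}, \cite{CPS}). Singular points were studied with no monotonicity in time in \cite{BDM} and \cite{LM}. Those relevant here are points of infinite speed, familiar from the supercooled Stefan problem \cite{HV}. For that problem Munoz \cite{Mu} and Engelstein, Kim and Munoz \cite{EKM} proved that the boundary is a $C^1$ graph $t=s(x)$. The paper \cite{EKM}, which treats the heat operator and solutions monotone in time, is the closest to ours. It also provides Taylor expansions of the solution \emph{at} certain singular points, shows that the most degenerate ones are contained in a smooth graph, and constructs a local solution with a jump. It leaves open the regularity of $s$ beyond $C^1$. The difficulty, as explained there, is to control the regular points that accumulate at a singular one.

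The purpose of this work is to answer the question above completely, and in any dimension. We assume smooth data, a non-degenerate diffusion, a continuous value and $H<0$ at the boundary. The threshold structure is replaced by the requirement that the time sections of $\CC$ be uniformly Lipschitz. We prove that \emph{$\partial\CC$ is a $C^\infty$ hypersurface of time-space, singular points included} (Theorem \ref{main}). The singular points are those where $\partial\CC$ is tangent to a time slice, and there $\CC$ lies on the future side. So for $d=1$ a locally bounded $b$ can only jump downwards, and its graph, with the jumps filled in, is a $C^\infty$ curve.

No further local restriction exists. Every compact smooth hypersurface with these properties and no singular points at times $0$ and $T$ is optimal for some gain function which is smooth before $T$ and has $H<0$ on $\DD$ (Theorem \ref{conv}). In particular the asymmetry found in \cite{DeA} is genuine. For smooth data with $H<0$, increasing boundaries are $C^\infty$, whereas decreasing ones may have infinitely many jumps. In the example of \cite{CP} discussed in \cite{DeA}, jumps occur instead where $H=0$.

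The main tool is an approximation result (Proposition \ref{approx}). It says that a free-boundary which is $\eps$-close to a time slice is $\eps^N$-close to a smooth graph, for any $N$. We prove it by a boundary-layer expansion in the tradition of \cite{VL}; matched asymptotics were used for particular singular solutions in \cite{HV}. The layer degenerates at critical points of the graph. We overcome this by a duality identity, akin to the integral identities of \cite{McK}, which shows that the outer terms of the expansion stay smooth.

The paper has four more sections. Section 2 gives the assumptions and recalls standard facts. Section 3 develops the expansion. Smoothness of the free-boundary is proved in Section 4 and the converse in Section 5.

\section{Setting and Assumptions}
Let $W$ be a Brownian motion and let $X$ be the unique strong solution in $\RR^d$ of
\[
dX_t=\mu(t,X_t)dt+\sigma(t,X_t)dW_t .
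\]
Set $a:=\frac12\sigma\sigma^\top$ and $\LL:=a_{ij}\partial_{ij}+\mu_i\partial_i$, with summation over repeated indices. Let $V$, $\CC$, $\DD$ and $H$ be as in the Introduction. We fix an open set $\cO\subset(0,T)\times\RR^d$, write $\Gamma:=\partial\CC\cap\cO$ and assume the following.
\begin{itemize}
\item[(\textbf{A.1})] \emph{In $\cO$ the functions $\mu,\sigma,G$ are $C^\infty$ and $a$ is positive definite.}
\item[(\textbf{A.2})] \emph{In $\cO$ the value $V$ is continuous and is a viscosity solution of}
\[
\min\{-V_t-\LL V,\,V-G\}=0.
\]
\item[(\textbf{A.3})] \emph{$H<0$ on $\Gamma$.}
\item[(\textbf{A.4})] \emph{For each point of $\Gamma$ there are a neighbourhood $\mathcal N$ and a non-empty open cone $\cK\subset\RR^d$ such that $(t,x)\in\CC\cap\mathcal N$, $k\in\cK$ and $(t,x+k)\in\mathcal N$ imply $(t,x+k)\in\CC$.}
\end{itemize}
The equation in (\textbf{A.2}) is the usual consequence of dynamic programming. Condition (\textbf{A.4}) is what we mean by uniformly Lipschitz sections. It does not compare different times. It holds if $d=1$ and $\CC=\{x>b(t)\}$, and in any dimension if $V-G$ is monotone in each space coordinate.

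\begin{remark}
Condition (\textbf{A.4}) cannot be dropped from Theorem \ref{main}. Without it the boundary can be a graph $t=s(x)$ which is not $C^{2,\alpha}$ for any $\alpha>0$, even for Brownian motion and constant $H$ (cf.~\cite{EKM}, discussion after Theorem 1.2).
\end{remark}

In a small cylinder the obstacle problem with boundary data $V$ has a strong solution \cite{BL}, which equals $V$ by comparison \cite{CIL}. Hence $V\in W^{1,2}_{p,loc}(\cO)$ for all $p<\infty$. Near $\Gamma$ we \emph{reverse time} and set $u(t,x):=\big((V-G)/|H|\big)(-t,x)$. Then
\begin{align}\label{obst}
u\ge0,\qquad u_t-Lu=-I_{\{u>0\}},\qquad L=a_{ij}\partial_{ij}+\beta_i\partial_i+c,
\end{align}
where $L$ is uniformly elliptic with smooth coefficients. All statements about $u$ refer to reversed time, and we also write $\Gamma$ for $\partial\{u>0\}$. Constants may depend on $d$, on the ellipticity and on bounds for the coefficients and their derivatives.

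For $z=(t,x)$ let $Q_r(z):=(t-r^2,t+r^2)\times B_r(x)$, and let $Q_r^-(z)$ be its part up to time $t$. The function $u_{z,r}(t',x'):=r^{-2}u(t+r^2t',x+rx')$ solves a problem of the form \eqref{obst}, with the same bounds on the coefficients if $r\le1$. We will use the following standard facts (cf.~\cite{Li} for the linear theory).

\medskip\noindent\textbf{(F1) Comparison.} \emph{Let $w\ge0$ be a strong solution of $w_t-Lw=-I_{\{w>0\}}+e$ in a cylinder. If $\varphi\ge0$ satisfies $\varphi_t-L\varphi\ge|e|$, and $|u-w|\le\varphi$ on the parabolic boundary, then $|u-w|\le\varphi$ in the cylinder.} Indeed $(\partial_t-L)|u-w|\le|e|$ on $\{u\neq w\}$.

\medskip\noindent\textbf{(F2) Non-degeneracy.} \emph{If $z\in\overline{\{u>0\}}$ then $\sup_{Q^-_r(z)}u\ge c_0r^2$ for small $r$.} For $u(z)>0$ this is the maximum principle for $u(t',x')-c_0(|x'-x|^2+t-t')$ on $\{u>0\}$. The general case follows by continuity.

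\medskip\noindent\textbf{(F3) Growth.} \emph{There is $\Lambda$ such that $u\le\Lambda r^2$ in $Q_r(z)$ for small $r$, locally uniformly in $z\in\Gamma$.} Otherwise, choose $z_m$ and $r_m\ge1/m$ maximising $\sup_{Q_1}u_{z,r}$ and divide $u_{z_m,r_m}$ by the maximum. In the limit we get a non-trivial, non-negative entire solution of a heat equation which grows at most quadratically and vanishes at the origin. This is impossible.

\medskip
By (F3) and $W^{1,2}_p$ estimates, the functions $u_{z,r}$ with $z\in\Gamma$ and $r\to0$ have locally uniform subsequential limits. These solve \eqref{obst} in $\RR^{1+d}$ with constant $a$ and $\beta=0$, $c=0$. For fixed $z$ they are called \emph{blow-ups} at $z$.

\medskip\noindent\textbf{(F4) Blow-ups} (\cite[Lemma 6.3]{CPS} and \cite[Section 3.2]{LM}). \emph{If $L=\Delta$, each blow-up at a point of $\Gamma$ coincides on $\{t\le0\}$ either with $\frac12(e\cdot x)_+^2$, where $|e|=1$, or with $-mt+\frac12x\cdot Ax$, where $m\ge0$, $A\ge0$ and $m+\mathrm{tr}A=1$.}

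\medskip\noindent\textbf{(F5) Campanato's criterion} (cf.~\cite{Ca}). \emph{Let $S\subset B_1\times[-1,1]$ project onto $B_1$. Assume that over each ball of radius $h\le h_0$ the set $S$ lies within vertical distance $Ch^n$ of the graph of a function with $C^n$ norm at most $C$. Then $S$ is the graph of a function whose $C^{n-1}$ norm on smaller balls is bounded in terms of $C$, $n$ and $h_0$.} Indeed $S$ is the graph of a continuous function whose $n$-th differences with step $h$ are $O(|h|^n)$.

\medskip
We also use the interpolation inequality $\|\varphi\|_{C^j}\le C\|\varphi\|_\infty^{1-j/n}\|\varphi\|_{C^n}^{j/n}$ on balls of fixed radius.

\begin{lemma}\label{dich}
Let (\textbf{A.1})--(\textbf{A.4}) hold. At each $z\in\Gamma$ there is a blow-up equal either to $(-t)_+$ or to $h_e:=(e\cdot x)_+^2/(2\,e\cdot a(z)e)$ for some unit vector $e$.
\end{lemma}
\begin{proof}
Take a blow-up of $u$ at $z=(t,x)$, and then a blow-up $u_0$ of that function at the origin. By a diagonal argument $u_0$ is a blow-up of $u$. By (F2) we may apply (F4) to it after a linear change of variables. Since $u(z)=0$, condition (\textbf{A.4}) gives $u(t,x-k)=0$ for small $k\in\cK$. So $u_0(0,\cdot)$ vanishes on an open cone, and in the polynomial case $A=0$, $m=1$. The values for positive times follow from uniqueness, as the absolute difference of two solutions is a subsolution of quadratic growth.
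\end{proof}

\section{A boundary-layer expansion}
If the free-boundary is close to a time slice, stretching time turns $\partial_t-L$ into
\[
P_\kappa:=\partial_t-\kappa L,\qquad 0<\kappa\le1 ,
\]
with small $\kappa$. We now construct approximate solutions for $P_\kappa$ with a prescribed free-boundary.

Let $L$ be defined on $\mathcal I\times B$, where $\mathcal I$ is a compact interval and $B\subset\RR^d$ is open. Let $s:B\to\mathcal I$ be smooth, with bounded derivatives and $\nabla s\ne0$. Set
\[
y:=s(x)-t,\qquad q:=|\nabla s|,\qquad\lambda:=a_{ij}(s(x),x)\,\partial_is\,\partial_js,\qquad\zeta:=\frac{y}{\kappa\lambda}.
\]
We call a bound \emph{uniform} if it depends on $s$ only through the length of $\mathcal I$ and bounds for finitely many derivatives. In particular it depends neither on $\inf q$ nor on $\kappa$. A \emph{profile} is a finite sum
\[
\Phi(x,\zeta)=\sum\nolimits_j\phi_j(x)\,\zeta^je^{-\zeta}
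\]
with smooth $\phi_j$. We write $\Phi\in\cE^m$ if $|D^\alpha\phi_j|\le C_\alpha q^{m-|\alpha|}$ for all $j,\alpha$, with uniform constants. Multiplication by $\partial_is$, $\lambda$ or $1/\lambda$ changes the index $m$ by $1$, $2$ or $-2$, respectively.

On functions of $(x,\zeta)$ the operator $\kappa\partial_i$ acts as
\[
Z_i:=\frac{\partial_is}{\lambda}\,\partial_\zeta+\kappa\Big(\partial_i-\frac{\partial_i\lambda}{\lambda}\,\zeta\partial_\zeta\Big),
\]
and both terms of $Z_i$ map $\cE^m$ to $\cE^{m-1}$. We have
\[
P_\kappa(\kappa\lambda\Phi)=-\Phi_\zeta-\big(a_{ij}Z_iZ_j+\kappa\beta_iZ_i+\kappa^2c\big)(\lambda\Phi),
\]
with coefficients evaluated at time $s(x)-\kappa\lambda\zeta$. Expanding them at $s(x)$ by Taylor's formula we obtain, for each $J\ge0$,
\begin{align}\label{exp}
P_\kappa(\kappa\lambda\Phi)=-\Phi_{\zeta\zeta}-\Phi_\zeta-\sum_{j=1}^J\kappa^jT_j\Phi+\kappa^{J+1}R_J\Phi .
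\end{align}
The operators $T_j$ do not depend on $\kappa$ and map $\cE^m$ to itself. A term of order $\kappa^j$ contains at least $j-2$ factors $\lambda\zeta$ from Taylor's formula. Hence, for $\Phi\in\cE^m$,
\begin{align}\label{rem}
R_J\Phi\ \text{ is a finite sum of terms }\ \gamma(t,x)\Psi(x,\zeta)\ \text{ with }\ \Psi\in\cE^{m+2(J-1)_+},
\end{align}
where each $\gamma$ is uniformly bounded together with its derivatives.

We look for a formal solution $\sum_{k\ge0}\kappa^k\big(A_k(t,x)+\kappa\lambda\Phi_k(x,\zeta)\big)$ of $P_\kappa w=-1$ with $w=w_t=0$ on $\{y=0\}$. With $\Phi_{-1}:=0$, this means
\begin{align}
&\partial_tA_0=-1,\qquad\partial_tA_{k+1}=LA_k,&&A_k(s(x),x)=-\lambda\Phi_{k-1}(x,0),\label{outer}\\
&(\partial_\zeta^2+\partial_\zeta)\Phi_k=-\sum_{j=1}^kT_j\Phi_{k-j},&&\partial_\zeta\Phi_k(x,0)=\partial_tA_k(s(x),x).\label{inner}
\end{align}
These equations determine smooth functions $A_k$ and profiles $\Phi_k$ uniquely, in the order $A_0=y$, $\Phi_0=e^{-\zeta}$, $A_1$, $\Phi_1$, and so on. Indeed, if $\Phi_k=\pi e^{-\zeta}$ then the equation in \eqref{inner} prescribes $\pi''-\pi'$. This determines the polynomial $\pi'$, and the boundary condition then determines $\pi(0)$. For $K\ge1$ define
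\begin{align}\label{wK}
w_K:=I_{\{y>0\}}\Big(\sum_{k=0}^K\kappa^k\big(A_k+\kappa\lambda\Phi_k(x,\zeta)\big)-\kappa^{K+1}\lambda\Phi_K(x,0)\Big).
\end{align}
The recursion suggests that $A_k$ becomes singular as $q\to0$. The next result shows that it does not.

\begin{prop}\label{layer}
There are smooth functions $F_{k\alpha}(t,t',x)=O(|t'-t|^{k+1})$, depending only on $L$, such that
\begin{align}\label{Ak}
A_k(t,x)=\sum_{|\alpha|\le2k}D_x^\alpha\big[F_{k\alpha}(t,s(x),x)\big]\qquad\text{for }t\le s(x).
\end{align}
Moreover $\Phi_k\in\cE^0$, $w_K\in C^{1,1}_{loc}$ and, with uniform constants $C,c,\kappa_0>0$,
\begin{align}\label{wKprop}
\big|P_\kappa w_K+I_{\{y>0\}}\big|\le C\kappa^{K+1},\qquad w_K\ge c\,y_+^2\qquad\text{for }\kappa\le\kappa_0 .
\end{align}
\end{prop}
\begin{proof}
The bracket in \eqref{wK} and its time derivative vanish on $\{y=0\}$. So does its whole gradient, and hence $w_K\in C^{1,1}_{loc}$. By \eqref{exp}, \eqref{outer} and \eqref{inner}, for $y>0$,
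\begin{align}\label{err}
P_\kappa w_K+1=\kappa^{K+1}\Big(-LA_K+\sum_{k=0}^KR_{K-k}\Phi_k+\kappa L\big(\lambda\Phi_K(x,0)\big)\Big).
\end{align}
This is $O(\kappa^{K+1})$ over compact subsets of $B$, for the moment with a constant that need not be uniform.

Fix $t_0\in\mathcal I$ and $\psi\in C_c^\infty(\{s>t_0\})$. Let $L^*$ be the formal adjoint of $L$. Set $\varphi_0:=\psi$ and $\varphi_{k+1}(t,\cdot):=-\int_{t_0}^tL^*\varphi_k\,dt'$. Then $\varphi:=\sum_{k\le K}\kappa^k\varphi_k$ satisfies $\varphi_t+\kappa L^*\varphi=O(\kappa^{K+1})$. We multiply $P_\kappa w_K$ by $\varphi$ and integrate by parts over $\{t>t_0\}$ to get
\[
\int w_K(t_0,x)\psi(x)\,dx=\int\!\!\int_{t_0}^{s(x)}\varphi(t,x)\,dt\,dx+O(\kappa^{K+1}).
\]
At time $t_0$ the profiles are exponentially small in $1/\kappa$ on the support of $\psi$. Equating powers of $\kappa$ gives
\begin{align}\label{dual}
\int A_k(t_0,x)\psi(x)\,dx=\int\!\!\int_{t_0}^{s(x)}\varphi_k(t,x)\,dt\,dx .
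\end{align}
By construction $\int_{t_0}^{t'}\varphi_k\,dt=\sum_{|\alpha|\le2k}(-1)^{|\alpha|}F_{k\alpha}(t_0,t',x)D^\alpha\psi(x)$. Here $F_{k\alpha}$ is a $(k+1)$-fold time integral of a polynomial in the coefficients of $L$ and their derivatives. One more integration by parts in \eqref{dual} proves \eqref{Ak}.

It follows that $A_k$ and its derivatives are uniformly bounded on $\{y\ge0\}$. Then $\Phi_k\in\cE^0$ by \eqref{inner} and induction. The first bound in \eqref{wKprop} now follows from \eqref{rem}, \eqref{err} and $\lambda\Phi_K\in\cE^2$. Finally, for $y>0$,
\[
-\partial_tw_K=1-e^{-\zeta}+\sum_{k=1}^K\kappa^k\big(\partial_\zeta\Phi_k-\partial_tA_k\big).
\]
Each bracket vanishes at $y=0$, and $y\le C\min\{\zeta,1\}$. So each bracket is $O(\min\{\zeta,1\})$. For small $\kappa$ we get $-\partial_tw_K\ge\frac12\min\{\zeta,1\}\ge 2cy$, and we integrate in time.
\end{proof}

The right-hand side of \eqref{Ak} makes sense also if $s$ has critical points, and we denote it by $A_k[s]$.

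We say that $u$ is \emph{$\eps$-flat in $Q_r(t_0,x_0)$} if, in that cylinder, $u>0$ for $t<t_0-\eps r^2$ and $u=0$ for $t>t_0+\eps r^2$. The next proposition does not use (\textbf{A.4}).

\begin{prop}\label{approx}
For all $N$ and $\Lambda$ there is $\eps_0>0$ with the following property. Let $u\le\Lambda$ solve \eqref{obst} and be $\eps$-flat in $Q_1$, with $0<\eps\le\eps_0$. Then there is a function $s$ with $\|s\|_{C^N(B_{1/2})}\le1$ such that, in $(-1,1)\times B_{1/2}$,
\[
u>0\ \text{ for }\ t<s(x)-\eps^N,\qquad u=0\ \text{ for }\ t>s(x)+\eps^N .
\]
\end{prop}
\begin{proof}
Set $\kappa:=\eps^{1/4}$ and $K:=8N+2$.

\emph{Step 1: initial data.} Since $u_t-Lu=-1$ for $t<-\eps$, all derivatives of $u$ are bounded in $(-\frac12,-\eps)\times B_{7/8}$, independently of $\eps$. By $W^{1,2}_p$ estimates $u$ is $\frac34$-H\"older continuous in time in the interior of $Q_1$. As $u(2\eps,\cdot)=0$, we get $u(-2\eps,\cdot)\le C\eps^{3/4}$ in $B_{7/8}$. By interpolation $u(-2\eps,\cdot)=O(\kappa^2)$ in $C^m(B_{7/8})$ for every $m$. The equation and Taylor's formula in time then give $u(-\kappa,\cdot)=\kappa+O(\kappa^2)$ in every $C^m(B_{7/8})$.

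The function $\tilde u(t,x):=u(\kappa t,x)/\kappa$ solves $P_\kappa\tilde u=-I_{\{\tilde u>0\}}$ for $t\in\mathcal I:=[-1,1]$, where the coefficients of $L$ are now evaluated at time $\kappa t$. We have shown that $s^0:=\tilde u(-1,\cdot)-1$ is $O(\kappa)$ in every $C^m$.

\emph{Step 2: choice of the graph.} Define
\[
s^{j+1}:=s^0-\sum_{k=1}^K\kappa^kA_k[s^j](-1,\cdot).
\]
By \eqref{Ak} and induction, $s^{j+1}-s^j=O(\kappa^{j+1})$ in every $C^m$. So $s:=s^K$ is $O(\kappa)$ in every $C^m$ and
\begin{align}\label{init}
\sum_{k=0}^K\kappa^kA_k[s](-1,\cdot)=\tilde u(-1,\cdot)+O(\kappa^{K+1}).
\end{align}
To remove critical points we add a variable $x_0\in(-1,1)$, replace $L$ by $L+\partial_0^2$ and regard $\tilde u$ as a solution independent of $x_0$. This does not change $A_k[s]$, as one sees by integrating in $x_0$ on the right of \eqref{dual}. The function $\hat s:=s+\kappa^{K+1}x_0$ has no critical points and still satisfies \eqref{init}. Let $w_K$ be given by \eqref{wK} for $\hat s$.

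\emph{Step 3: comparison.} At $t=-1$ we have $\zeta\ge c/\kappa$, so $|\tilde u-w_K|\le C\kappa^{K+1}$ there by \eqref{init}. Also $|\tilde u-w_K|\le C/\kappa$ everywhere. Take $\bar x\in\{0\}\times B_{3/4}$ and a cube centred at $\bar x$ with a small fixed half-side $\ell$. In view of \eqref{wKprop}, (F1) applies to $P_\kappa$ over this cube with
\[
\varphi=C_1e^{C_1(t+1)}\Big(\kappa^{K+1}+\kappa^{-1}e^{-\ell/\sqrt\kappa}\sum_{i=0}^d\cosh\frac{x_i-\bar x_i}{\sqrt\kappa}\Big)
\]
and $C_1$ large. Hence $|\tilde u-w_K|\le C\kappa^{K+1}$ on $\mathcal I\times\{0\}\times B_{3/4}$.

We return to the original time variable. For $x\in B_{3/4}$, the bound $w_K\ge cy_+^2$ shows that $u>0$ for $t<\kappa s(x)-C\kappa^{K/2}$. Moreover $u\le C\kappa^K$ for $t\ge\kappa s(x)$. By (F2), $u=0$ for $t>\kappa s(x)+C\kappa^{K/2}$ and $x\in B_{1/2}$. Since $\kappa^{K/2}=\eps^{N+1/4}$, the function $\kappa s$ has the required properties.
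\end{proof}

\section{Smoothness of the free-boundary}
We first need uniform estimates near regular points. Smoothness there is known in substance (cf.~\cite{KN}, \cite{CPS}). We include a proof in order to have a quantitative form for variable coefficients. It follows the method of polynomial approximation used, for instance, in \cite{DSS}. We write $x=(x',x_d)$.

\begin{lemma}\label{reg}
For each $n$ there are $\delta>0$, $m$ and $C$ with the following property. Let $u$ solve \eqref{obst} in $Q_2$. Assume that the coefficients of $L-\Delta$ have $C^m$ norm at most $\delta$ and that $|u-\frac12(x_d)_+^2|\le\delta$. Then $\{u>0\}=\{x_d>g(t,x')\}$ in $Q_{1/2}$, with $\|g\|_{C^n}\le C$.
\end{lemma}
\begin{proof}
Let $K:=4n+4$. Let $\mathcal P$ be the space of polynomials in $(t,x')$ of degree at most $K-1$, where $t$ has degree two. For small $g\in\mathcal P$ set $y:=x_d-g$ and
\[
U[L,g]:=\sum_{j=2}^{K+1}c_j(t,x')\,y_+^j .
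\]
The $c_j$ are determined recursively by requiring $(\partial_t-L)U+1=O(y^K)$ as $y\downarrow0$. This construction commutes with parabolic rescaling, and $U[\Delta,0]=\frac12(x_d)_+^2$. In particular $U\ge\frac14y_+^2$ in $Q_1$ for small $\delta$ and $g$. The derivative of $U[\Delta,\cdot]$ at $0$ in the direction $h\in\mathcal P$ is $I_{\{x_d>0\}}\pi_h$, where
\[
\pi_h:=-\sum_{i\ge0}\frac{x_d^{2i+1}}{(2i+1)!}(\partial_t-\Delta_{x'})^ih .
\]
The $\pi_h$ are exactly the caloric polynomials of degree at most $K$ which are odd in $x_d$. Since they solve the heat equation exactly, the error in the equation for $U[\Delta,g]$ has no term linear in $g$. Thus, if $m$ is large,
\begin{align}\label{Uerr}
\big|(\partial_t-L)U[L,g]+I_{\{y>0\}}\big|\le C(\delta+\|g\|^2)\,|y|^K\quad\text{in }Q_1 .
\end{align}

Let $\eta$ be small and $\delta=c\eta^2$ with $c$ small. By (F2), $\Gamma\cap Q_{3/2}\subset\{|x_d|\le C\sqrt\delta\}$. We move the origin to any point of $\Gamma\cap Q_1$, so that $|u-U[L,0]|\le\eta$ in $Q_1$. We claim that for some $\theta\in(0,\frac12)$ and $r_j:=\theta^j$ there are $g_j\in\mathcal P$, with $g_0=0$, such that in $Q_{r_j}$
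\begin{align}\label{iter}
|u-U[L,g_j]|\le\eta\, r_j^{K+1/2},\quad|g_j|\le C\sqrt\eta\, r_j,\quad|g_{j+1}-g_j|\le C\eta\, r_j^{K-1/2}.
\end{align}

Suppose that $g_0,\dots,g_j$ have been found. The third bound gives $\|g_j\|\le C\eta$. We rescale $Q_{r_j}$ to $Q_1$, mark rescaled objects by a tilde and set
\[
v:=\big(\tilde u-U[\tilde L,\tilde g_j]\big)/\eta_j,\qquad\eta_j:=\eta\, r_j^{K-3/2}.
\]
Then $|v|\le1$, and the error \eqref{Uerr} is at most $C\eta\,\eta_j$. In $Q_{7/8}$ we have $v=0$ for $x_d\le-C\sqrt\eta$ by (F2), and $(\partial_t-\tilde L)v=O(\eta)$ for $x_d\ge C\sqrt\eta$. By (F1) with the usual quadratic barrier for a flat boundary, $|v|\le C(x_d+C\sqrt\eta)_+$ in $Q_{3/4}$.

Consider any sequence of such $v$ with $\eta\to0$. A subsequence converges uniformly in $Q_{2/3}$ to a function which is caloric for $x_d>0$ and zero for $x_d\le0$. By odd reflection the limit equals $I_{\{x_d>0\}}\pi_h+O(\theta^{K+1})$ in $Q_\theta$ for some $h\in\mathcal P$. Both $\|h\|$ and the implied constant are bounded in terms of $K$ and $d$. Also
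\[
\big(U[\tilde L,\tilde g_j+\eta_jh]-U[\tilde L,\tilde g_j]\big)/\eta_j\to I_{\{x_d>0\}}\pi_h
\]
uniformly. We fix $\theta$ small and then $\eta$ small. By this compactness argument there is a bounded $h$ for which $\tilde g_j+\eta_jh$, scaled back, satisfies the first bound of \eqref{iter} at step $j+1$ and the third at step $j$.

So far $|g_{j+1}|\le C\theta^{-1}\sqrt\eta\,r_{j+1}$ in $Q_{r_{j+1}}$, which is small relative to $r_{j+1}$. Since $0\in\Gamma$, the first bound, (F2) and $U\ge\frac14y_+^2$ give $|g_{j+1}(0)|\le C\sqrt\eta\,r_{j+1}$ with a fixed constant. The other coefficients are $O(\eta)$, so the second bound follows. This proves the claim.

By \eqref{iter} and (F2), $\Gamma\cap Q_{r_j/2}$ lies within vertical distance $C\sqrt\eta\,r_j^{K/2}$ of the graph of $g_j$. By induction on $j$, this set contains all the points of $\Gamma$ in the original $Q_{3/2}$ with $|x'|,|t|^{1/2}\le r_j/4$. So over a Euclidean ball of radius $h$ in the variables $(t,x')$, the set $\Gamma$ is within $Ch^{K/4}=Ch^{n+1}$ of the graph of a bounded polynomial. We conclude by (F5).
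\end{proof}

We can now prove the main result. It is stated in the original direction of time.

\begin{theorem}\label{main}
Let (\textbf{A.1})--(\textbf{A.4}) hold. Then $\Gamma$ is a $C^\infty$ hypersurface of $\cO$, and locally $\CC$ lies on one side of it. Let $\Sigma$ be the set of points where $\Gamma$ is tangent to a time slice. Then:
\begin{itemize}
\item[i)] near each $(t_0,x_0)\in\Sigma$ one has $\CC=\{t>s(x)\}$, where $s\in C^\infty$, $\nabla s(x_0)=0$ and $D^2s(x_0)=0$;
\item[ii)] the projection of $\Sigma$ on the time axis has Hausdorff dimension zero;
\item[iii)] $\Sigma$ is the set of points of $\cO$ at which $V$ is not differentiable.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $z_0\in\Gamma$ and $n\ge2$. To prove smoothness it is enough to show that $\Gamma$ is a $C^{n-1}$ graph in some neighbourhood of $z_0$, which may depend on $n$. If $h_e$ is a blow-up at $z_0$, this follows from Lemma \ref{reg} after a linear change of the space variables.

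By Lemma \ref{dich} we may therefore suppose that $(-t)_+$ is a blow-up at $z_0$. Let $\eps_1>0$. We replace $u$ by a suitable $u_{z_0,R}$. By (F2) we may then assume that, in $Q_2$,
\begin{align}\label{start}
u>0\ \text{ for }t<-\eps_1,\qquad u=0\ \text{ for }t>\eps_1 .
\end{align}
We may also assume that the cone condition holds in $Q_2$, and that (F3) holds for $z\in\Gamma\cap Q_1$ and $r\le1$. From now on we only consider the part of $\Gamma$ in $Q_2$. The number $\eps_1$ is chosen last, and no constant depends on it.

Let $N:=8n+2$, and let $\eps_0$ be given by Proposition \ref{approx} for $2N$ and $\Lambda$. Fix $r_0\le\min\{\eps_0^2,\frac1{100}\}$ and set $r_j:=2^{-j}r_0$. Take $z=(t,x)\in\Gamma\cap Q_1$. Let $J\le\infty$ be the supremum of those $j$ for which
\[
u\ \text{ is }\ r_i^{1/2}\text{-flat in }\ Q_{r_i}(z)\ \text{ for all }i\le j.
\]
By \eqref{start} this flatness holds whenever $r_i^{5/2}\ge2\eps_1$. So for small $\eps_1$ the index $J$ is well defined, and $r_J\le C\eps_1^{2/5}$ if $J<\infty$.

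\emph{Step 1: the scales $r_j$ with $j\le J$.} We apply Proposition \ref{approx} to $u_{z,r_j}$ and scale back. We obtain $s_j$ on $B_{r_j/2}(x)$ such that, at points $(t',x')\in Q_{r_j}(z)$ over that ball,
\begin{align}\label{sand}
u>0\ \text{ for }t'<s_j(x')-r_j^{N+2},\qquad u=0\ \text{ for }t'>s_j(x')+r_j^{N+2}.
\end{align}
Moreover $|D^m(s_j-t)|\le r_j^{2-m}$ for $m\le N$. By flatness and induction on $j$, all points of $\Gamma$ over $B_{r_j}(x)$ lie in $Q_{r_j}(z)$.

There is a point of $\Gamma$ over each $x'$, so $|s_{j+1}-s_j|\le2r_j^{N+2}$ in $B_{r_j/4}(x)$ for $j<J$. Interpolation at scale $r_j$ gives $|D^m(s_{j+1}-s_j)|\le Cr_j^{N+2-2m}$ there. These bounds are summable for $m\le N/2$. Hence
\begin{align}\label{unif}
\|s_j\|_{C^{N/2}(B_{r_j/2}(x))}\le C\qquad\text{for all }j\le J,
\end{align}
with $C$ independent of $j$ and $z$.

\emph{Step 2: the slope at the last scale.} Suppose that $J<\infty$. Write $r:=r_J$, $s:=s_J$ and $p:=|\nabla s(x)|$. Let $\omega\in\cK$ be a unit vector and $k:=r\omega/4$. By (\textbf{A.4}) and \eqref{sand},
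\[
s(x+k)-s(x)\ge-2r^{N+2},\qquad s(x)-s(x-k)\ge-2r^{N+2}.
\]
Taylor's formula and \eqref{unif} then give $|\omega\cdot D^2s(x)\omega|\le C(p/r+r)$. Since $\cK$ is open, it follows that $|D^2s(x)|\le C(p/r+r)$. As $|s(x)-t|\le r^{N+2}$, we obtain $|s-t|\le C(pr+r^3)$ in $B_{r/2}(x)$.

On the other hand $u$ is not $(r/2)^{1/2}$-flat in $Q_{r/2}(z)$. So \eqref{sand} forces $C(pr+r^3)\ge r^{5/2}$. If $\eps_1$ is small then so is $r$, and
\begin{align}\label{slope}
p\ge c\,r^{3/2}.
\end{align}

\emph{Step 3: the smaller scales.} Still for $J<\infty$, let $\rho:=r^2$ and $e:=\nabla s(x)/p$. Set $F(t',x'):=s(x')-t'$. For $(\tau,\xi)$ in a bounded set, \eqref{unif} and \eqref{slope} give
\[
\frac{F(t+\rho^2\tau,x+\rho\xi)\pm r^{N+2}}{p\rho}=e\cdot\xi+O(r^{1/2}).
\]
Consider any limit $u_\infty$ of the functions $u_{z,\rho}$ as $\eps_1\to0$, along which $e$ and $a(z)$ converge. By \eqref{sand}, $u_\infty$ vanishes on $\{e\cdot\xi<0\}$ and solves the limit equation with right-hand side $-1$ on $\{e\cdot\xi>0\}$. So $u_\infty-h_e$ is an entire solution of a heat equation which vanishes on a half-space. It is zero by analyticity in space.

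Therefore, if $\eps_1$ is small, Lemma \ref{reg} applies to $u_{z,\rho}$ with $2n$ in place of $n$, after a linear change of variables. We obtain a constant $\theta>0$, a ball $B'\subset\RR^d$ of fixed radius, a parametrisation $\gamma:B'\to\Gamma\cap Q_{C\rho}(z)$ and an affine projection $\Pi:Q_{\theta\rho}(z)\to B'$ such that
\[
\|\gamma\|_{C^{2n}}\le C,\qquad|D\Pi|\le C\rho^{-2}=Cr^{-4},\qquad\gamma\circ\Pi=\mathrm{id}\ \text{ on }\Gamma\cap Q_{\theta\rho}(z).
\]
We have $|F\circ\gamma|\le r^{N+2}$ by \eqref{sand} and $\|F\circ\gamma\|_{C^{2n}}\le C$ by \eqref{unif}. By interpolation $\|F\circ\gamma\|_{C^n}\le Cr^{N/2}$. Hence
\[
\|F\circ\gamma\circ\Pi\|_{C^n(Q_{\theta\rho}(z))}\le Cr^{N/2-4n}=Cr .
\]
The function $\Psi:=F-F\circ\gamma\circ\Pi$ vanishes on $\Gamma\cap Q_{\theta\rho}(z)$, is bounded in $C^n$ and satisfies $\Psi_t\le-\frac12$. By the implicit function theorem, its zero set over $B_{r^5}(x)$ is the graph of a function $s_*$ with $\|s_*\|_{C^n}\le C$. By \eqref{sand} and \eqref{unif}, points of $\Gamma$ over $B_{r^5}(x)$ satisfy $|t'-t|\le Cr^5$. So they belong to $Q_{\theta\rho}(z)$ and lie on the graph of $s_*$.

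\emph{Step 4: conclusion.} We check the hypothesis of (F5) on $B_h(x)$ for $h\le r_0/2$. If $r_j/4<h\le r_j/2$ for some $j\le J$, we use $s_j$, with error $r_j^{N+2}\le Ch^n$. This covers all $h$ when $J=\infty$. If $r_J^5\le h\le r_J/4$ we use $s_J$, with error $r_J^{N+2}\le h^n$ because $N+2\ge5n$. If $h<r_J^5$ we use $s_*$, with no error.

Thus $\Gamma$ is a $C^{n-1}$ graph over $B_{1/2}$. By \eqref{start}, $u$ is positive below the graph and zero above it. Since $z_0$ and $n$ are arbitrary, $\Gamma$ is a $C^\infty$ hypersurface with $\CC$ on one side.

If $h_e$ is a blow-up at $z_0$, then $z_0\notin\Sigma$ by Lemma \ref{reg}. If $(-t)_+$ is a blow-up, the graph just found has zero gradient at $z_0$, because otherwise all blow-ups would vanish on a spatial half-space. So $\Sigma$ consists exactly of the points of the second kind. By (\textbf{A.4}), the derivative of the graph function in each direction of $\cK$ has constant sign. It vanishes at the point, and hence so does its gradient. This proves $i)$.

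Claim $ii)$ holds because the critical values of a $C^\infty$ function form a set of dimension zero \cite[3.4.3]{Fe}. As for $iii)$, near $\Gamma\setminus\Sigma$ Schauder estimates show that $u$ is smooth in $\{u>0\}$ up to the boundary. There $u$ and $\nabla_xu$ vanish and the normal has a non-zero spatial part, so $u_t$ vanishes too. At $(t_0,x_0)\in\Sigma$, in reversed time, $u(t_0+h,x_0)=0$ for small $h>0$, whereas $u(t_0-h,x_0)/h\to1$ along a sequence $h\downarrow0$.
\end{proof}

We now specialise to the one dimensional setting of \cite{DeA}. Monotonicity is meant in the weak sense.

\begin{coroll}\label{oneD}
Let $d=1$ and $\CC=\{x>b(t)\}$, with $b$ locally bounded on $(0,T)$. Let (\textbf{A.1})--(\textbf{A.3}) hold in an open set $\cO$ containing $\partial\CC\cap\{0<t<T\}$. Then:
\begin{itemize}
\item[i)] $b$ is left-continuous, and on each compact subinterval of $(0,T)$ the map $t\mapsto b(t)-Mt$ is decreasing for some $M$;
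\item[ii)] $\{(t,x):0<t<T,\ b(t+)\le x\le b(t)\}$ is a $C^\infty$ curve, and $b$ is $C^\infty$ outside a relatively closed set of Hausdorff dimension zero;
\item[iii)] $b$ is $C^\infty$ on any open interval where it is increasing, and on any open interval over which $H_x\ge0$ and $V_x\ge G_x$ in a neighbourhood of $\Gamma$.
\end{itemize}
\end{coroll}
\begin{proof}
Condition (\textbf{A.4}) holds with $\cK=(0,\infty)$. By Theorem \ref{main}, the unit normal $(\nu_t,\nu_x)$ pointing into $\CC$ satisfies $\nu_x\ge0$, and $\nu_t=1$ where $\nu_x=0$. So over a compact time interval $\nu_t+M\nu_x>0$ for some $M$. A ray with direction $(1,M)$ then cannot leave $\CC$, that is, $b(t)-Mt$ is decreasing. Since $\DD$ is closed, $b$ is left-continuous. It follows that the set in $ii)$ equals $\Gamma$, and $b$ is smooth off the projection of $\Sigma$.

For $iii)$ we must exclude points $(t_0,x_0)\in\Sigma$. At such a point $b(t_0-h)>x_0>b(t_0+h)$ for small $h>0$, by Theorem \ref{main}-$i)$. So $b$ is not increasing.

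In the second case we move the point to the origin and reverse time. Near $\Gamma$ the function $v:=V_x-G_x\ge0$ solves $v_t-(av_x+\mu v)_x=H_x\ge0$ in $\CC$. For small $t<0$ it does not vanish identically just above the boundary. By the strong maximum principle it is positive up to a fixed level above $0$. Near the origin $\CC$ contains $\{t<-C|x|^3\}$, so $m(r):=\min_{|x|\le r}v(-r^2,x)$ is positive for small $r$. Given $\theta\le\frac12$, the cylinder $[-r^2,-\theta^2r^2]\times[-r,r]$ lies in $\CC$ for small $r$. Comparison with the subsolution $m(r)e^{-C(1+t/r^2)}(1-x^2/r^2)^2$ gives $m(\theta r)\ge c\,m(r)$, with $c$ independent of $\theta$. For $\theta<c$ this contradicts the bound $m(r)\le Cr$, which follows from (F3) and gradient estimates.
\end{proof}

\section{Problems with a prescribed free-boundary}
We now show that the description in Theorem \ref{main} is exact. As in the last part of \cite{DeA}, the gain at time $T$ is allowed to differ from its limit as $t\uparrow T$.

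\begin{theorem}\label{conv}
Let $\mu,\sigma$ be $C^\infty$ on $[0,T]\times\RR^d$ and Lipschitz in $x$, with $a$ positive definite. Let $\phi\in C^\infty([0,T]\times\RR^d)$ have a compact zero set $\Gamma_0$. Assume that at each point of $\Gamma_0$ one of the following holds:
\begin{itemize}
\item[a)] $\nabla_x\phi\ne0$;
\item[b)] $0<t<T$, $\phi_t>0$ and $\{\phi>0\}$ satisfies the cone condition of (\textbf{A.4}) near the point.
\end{itemize}
Then there is a bounded upper semi-continuous $G$, of class $C^\infty$ in $\cO=(0,T)\times\RR^d$, such that (\textbf{A.1})--(\textbf{A.4}) hold and, in $\cO$, $\CC=\{\phi>0\}$ and $H<0$ on $\DD$.
\end{theorem}
\begin{proof}
Let $\Sigma_0:=\Gamma_0\cap\{\nabla_x\phi=0\}$. In Steps 1--3 we reverse time, take $L=\LL$ and construct $V-G$ near the compact set $\Sigma_0$. Locally $\{\phi>0\}=\{t<s(x)\}$, and we use the notation of Section 3. All quantities below depend only on a point of $\Gamma_0$ and on the time lag $y$. So they are well defined in a neighbourhood of the whole of $\Sigma_0$.

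\emph{Step 1: the expansion is asymptotic as $q\to0$.} For $\omega\in\cK$ we have $\partial_\omega s\ge0$. Glaeser's inequality $|\nabla\psi|^2\le C\psi$, valid locally for smooth $\psi\ge0$, gives $|D^2s|\le Cq^{1/2}$. Take $\bar x$ with $\ell:=q(\bar x)^{1/2}$ small and positive. The function
\[
\tilde s(x):=\ell^{-3}\big(s(\bar x+\ell x)-s(\bar x)\big)
\]
is bounded in every $C^m(B_1)$ independently of $\bar x$, and $|\nabla\tilde s(0)|=1$. The substitution $\tilde w(t,x)=\ell^{-3}w(s(\bar x)+\ell^3t,\bar x+\ell x)$ turns $P_\kappa$ into $\partial_t-\kappa\ell\tilde L$, where $\tilde L$ obeys the same bounds as $L$. It leaves $\zeta$ unchanged. By uniqueness in \eqref{outer}--\eqref{inner}, $\Phi_k(\bar x+\ell x,\zeta)=\ell^k\tilde\Phi_k(x,\zeta)$. Proposition \ref{layer}, applied to $\tilde s$ at $x=0$, therefore yields
\begin{align}\label{gain}
\Phi_k\in\cE^{k/2}\qquad\text{on }\{q>0\}.
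\end{align}

By \eqref{outer}, \eqref{inner} and \eqref{Ak}, the functions
\[
m_k:=-\lambda\Phi_k(x,0)=A_{k+1}[s](s(x),x),\qquad n_k:=\partial_\zeta\Phi_k(x,0)=\partial_tA_k[s](s(x),x)
\]
extend smoothly across $\{q=0\}$. Except for $n_0=-1$, they vanish on that set. On its boundary this follows from \eqref{gain}. In its interior $s$ is locally constant, and we use $F_{k\alpha}=O(|t'-t|^{k+1})$.

\emph{Step 2: Borel summation.} We now take $\kappa=1$, so that $\zeta=y/\lambda$. Let $\chi\in C_c^\infty(\RR)$ equal $1$ near zero. Set $\chi_0:=1$ and $\chi_k:=\chi(q/\delta_k)$ for $k\ge1$. We have $|D^\alpha\chi_k|\le C_\alpha q^{-|\alpha|}$ independently of $\delta_k$. By \eqref{gain} we can choose $\delta_k\downarrow0$ so that
\begin{align}\label{borel}
|D_x^\alpha\partial_\zeta^i(\chi_k\Phi_k)|\le2^{-k}q^{k/4-|\alpha|}e^{-\zeta/2}\qquad\text{for }|\alpha|+i\le k,\ k\ge1.
\end{align}
Define $w:=I_{\{y>0\}}(E+Y)$, where
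\[
E:=\sum_{k\ge0}\chi_k\lambda\Phi_k(x,\zeta),\qquad Y:=\sum_{k\ge0}\chi_k(m_k-y\,n_k),
\]
and $E:=0$ on $\{q=0\}$. By \eqref{borel} the series for $Y$ converges in every $C^m$, and $E$ is smooth in $\{y>0\}$.

Where $q=0$ we have $w=y_+$. Where $q>0$ we have $w=w_t=0$ on $\{y=0\}$ and, for $y>0$,
\[
-w_t=\sum_{k\ge0}\chi_k\big(\partial_\zeta\Phi_k(x,\zeta)-\partial_\zeta\Phi_k(x,0)\big)=1-e^{-\zeta}+O(q^{1/4})\min\{\zeta,1\}.
\]
So near $\Sigma_0$ we have $w>0$ for $y>0$. Moreover, where $q>0$, the ratio $w/y^2$ is smooth and positive up to $\{y=0\}$.

Next we check that $w\in W^{1,2}_\infty$. On $\{q>0\}$ the function $w$ is $C^{1,1}_{loc}$. There $E=O(q^2)$, $\nabla_xE=O(q)$, and $E_t$, $D^2_xE$ are bounded, because a space derivative lowers the index of $\cE^m$ by one and a time derivative by two. Hence the vector field $\nabla_xw+y_+\nabla\sum_k\chi_kn_k$ is $O(q)$ everywhere and has bounded space derivatives on $\{q>0\}$. Since $q$ is Lipschitz, this field is Lipschitz in $x$. So $\nabla_xw$ is Lipschitz in $x$, and $w$ is Lipschitz in $t$.

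\emph{Step 3: the source term.} Let $f:=Lw-w_t$ on $\{y>0\}$. Fix $K$. For small $q$ we have $\chi_k=1$ for all $k\le K$, and by \eqref{exp} and \eqref{inner}
\[
(\partial_t-L)\sum_{k\le K}\lambda\Phi_k=\sum_{k\le K}R_{K-k}\Phi_k .
\]
By \eqref{rem} and \eqref{gain} the right-hand side involves only profiles in $\cE^{(K-1)/2}$. By \eqref{borel} the remaining terms of $E$ contribute $O(q^{K/4})$. Each further derivative in $(t,x)$ costs at most a factor $q^{-2}$. Since $K$ is arbitrary, $(\partial_t-L)E$ and all its derivatives are $O(q^M)$ for every $M$, uniformly in $y>0$. Hence $f$ is $C^\infty$ up to $\{y=0\}$.

At a point of $\Sigma_0$, both $y$ and $\sum_k\chi_km_k=O(q^2)$ vanish together with their space derivatives up to order two. Therefore $f=LY-Y_t=1$ on $\Sigma_0$.

\emph{Step 4: the stopping problem.} We return to the original direction of time. Without changing its sign, we may assume that $\phi=\pm1$ outside a compact set. Let $0\le\eta\le1$ be a smooth cut-off, equal to $1$ near $\Sigma_0$ and supported where $w$ has been constructed. Set
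\[
\bar w:=\eta w+(1-\eta)\phi_+^2,\qquad\bar f:=\bar w_t+\LL\bar w\ \text{ on }\{\phi>0\}.
\]
Near $\Gamma_0\setminus\Sigma_0$ we have $\bar w=\psi\phi_+^2$ with $\psi$ smooth and positive. So $\bar f=2\psi\,a_{ij}\partial_i\phi\,\partial_j\phi>0$ on $\Gamma_0\setminus\Sigma_0$. Together with Step 3, this shows that $\bar f$ is smooth up to $\Gamma_0$ and positive on it. We extend $\bar f$ to a bounded smooth function which is positive on $\{\phi\le0\}$. Define
\[
G(t,x):=\EE_{t,x}\Big[\int_t^T\bar f(r,X_r)\,dr\Big]+I_{\{t=T\}}\bar w(T,x).
\]
This function is bounded and upper semi-continuous. By interior regularity it is smooth in $\cO$, with $H=-\bar f$.

Let $t<T$ and let $\tau\in[t,T]$ be a stopping time. We use the Markov property, the inequality $\bar w\ge0$ and the It\^o--Krylov formula for $\bar w$ \cite[Section 2.10]{Kr} to obtain
\begin{align*}
\EE_{t,x}\big[G(\tau,X_\tau)\big]&\le G(t,x)+\EE_{t,x}\Big[\bar w(\tau,X_\tau)-\int_t^\tau\bar f(r,X_r)\,dr\Big]\\
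&=G(t,x)+\bar w(t,x)-\EE_{t,x}\Big[\int_t^\tau\big(\bar fI_{\{\phi\le0\}}\big)(r,X_r)\,dr\Big].
\end{align*}
The last integral is non-negative. If $\tau$ is the first entry time in $\{\phi\le0\}$, capped at $T$, the integral vanishes and the inequality is an equality. Hence $V=G+\bar w$ for $t<T$, and all claims follow.
\end{proof}

Theorem \ref{conv} shows how irregular $b$ can be as a function of time. Let $X$ be a one dimensional Brownian motion. Let $s:\RR\to\RR$ be smooth, decreasing and onto, with all its critical values in $(0,T)$. Taking $\phi=t-s(x)$, we see that
\[
b(t)=\max\{x:s(x)\ge t\}
\]
is the optimal boundary of a problem satisfying (\textbf{A.1})--(\textbf{A.4}). Any compact set is the critical set of such an $s$. If it is a non-degenerate interval, $b$ has a jump. If infinitely many of its components are non-degenerate intervals, $b$ has infinitely many jumps. If it is a Cantor set of positive measure, $b$ is continuous but not absolutely continuous.

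Finally, Section 4 uses the stopping problem only through equation \eqref{obst} and the cone condition, apart from the last assertion of Corollary \ref{oneD}. Hence Theorem \ref{main} also holds with a smooth discount rate $\varrho$ and a smooth running cost $C$, once the equation in (\textbf{A.2}) is modified accordingly and $H$ is replaced by $G_t+\LL G-\varrho G-C$.

\end{document}
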